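\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Sp}{\mathcal S}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Optimal Dilation Factors between the Convex Models of $(\varepsilon,p)$-Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $(\varepsilon,p)$-fairness constraint limits the dispersion of $n$ non-negative decision variables by comparing their $\ell_p$-norm with their sum. Bhadoriya, Deka and Sundar proved that its feasible set shrinks as the integer $p\ge2$ grows. This article determines by how much. For all $n$, all $\varepsilon\in(0,1)$ and all real $1<p<q\le\infty$, we find the largest dilation of the $q$-model, about the equal allocation and within the simplex, that stays inside the $p$-model. We also find the smallest dilation that covers the $p$-model. The first factor is the value of a problem in at most one variable and tends to a limit larger than one as $n\to\infty$. The second is always attained in the direction of a vertex of the simplex and grows like $n^{1/p-1/q}$. The two factors give best possible comparisons between the optimal values of the models when a divisible load is allocated.
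\end{abstract}

\section{Introduction}\label{sec:intro}
A planner who divides work among agents often wants a cheap allocation whose shares are not too unequal. One way to obtain it is to keep the cost as the objective and to restrict dispersion by a convex constraint \cite{ChenHooker}. The $(\varepsilon,p)$-fairness models of \cite{BDS} do this with a level $\varepsilon$ and an exponent $p$. The exponent is chosen partly for computational reasons, since $p=2$ gives a second-order cone and $p=\infty$ gives linear inequalities.

It is therefore useful to know what is lost when one exponent replaces another. An inclusion between feasible sets orders the optimal values, but it does not bound the difference between them. Such bounds come from inclusions that hold after one of the sets has been dilated about the equal allocation. The best dilation factors are the subject of this article.

\subsection{Literature Review}
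Sundar, Deka and Bent \cite{SDB} introduced the model with $p=2$. Bhadoriya, Deka and Sundar \cite{BDS} extended it to larger exponents. Their main result \cite[Theorem~2]{BDS} is the strict inclusion $\Y(\varepsilon,q)\subset\Y(\varepsilon,p)$ of the normalized feasible sets, for integers $2\le p<q$ and $\varepsilon\in(0,1)$.

More precise information is available in the language of R\'enyi entropies. Harremo\"es \cite{Har} and Sakai and Iwata \cite{SI} found the exact range of one norm of a probability vector when another is fixed. The extremes occur at a \emph{spike} $(a,b,\dots,b)$ and at a \emph{plateau} $(a,\dots,a,b,0,\dots,0)$, where $a\ge b$. This decides every undilated inclusion between two of the models. It does not give the dilation factors, because the $\ell_q$-norm of a dilated vector is in general not a function of the $\ell_q$-norm of the original one.

C\^{\i}rtoaje's equal variable theorem \cite{Cir} gives the same two extremal shapes for a sum $\sum_i\psi(x_i)$ with $\sum_ix_i$ and $\sum_ix_i^p$ fixed, provided that $t^{2-p}\psi''(t)$ is strictly increasing. Dilations lead to $\psi(t)=(A+t)^q$ with $A>0$, which meets this hypothesis only if $p\le2$. Thus the extremal vectors for $p\le2$ can be obtained from \cite{Cir}, and the case $q=\infty$ is elementary. The main work here concerns $2<p<q<\infty$. In that range both classical shapes can fail to be extremal (Remarks~\ref{rem:plateau} and~\ref{rem:spike}).

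Contraction towards the uniform vector is also known as the Potts channel. Gu and Polyanskiy \cite{GP} proved sharp nonlinear log-Sobolev and data-processing inequalities for it, in which the spike is extremal at fixed Shannon entropy. Related hypercontractive constants are studied by Wolff \cite{Wolff} and by Cao et al.\ \cite{Cao}, who determine them for three equal atoms and for biased two-point spaces. Those problems do not fix the ratio of the $\ell_p$-norm to the $\ell_1$-norm. We borrow from this area the idea of differentiating in the exponent while adjusting the contraction. It is due to Gross \cite{Gross}, and a nonlinear version appears in \cite{PS}. Our use of interpolating functions as optimality certificates is the classical method for moment problems \cite{KS}.

\subsection{Contributions}
Let $T_\lambda$ be the dilation with ratio $\lambda$ about the center of the simplex $\Delta_n$. For all $n\ge2$, $\varepsilon\in(0,1)$ and real $1<p<q\le\infty$, we determine the best constants $\lambda^*>1$ and $\Lambda^*$ in
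\begin{equation}\label{eq:main}
\Delta_n\cap T_{\lambda^*}\Y(\varepsilon,q)\;\subseteq\;\Y(\varepsilon,p)\;\subseteq\;T_{\Lambda^*}\Y(\varepsilon,q).
\end{equation}
The inclusion of \cite{BDS} is the left one with $1$ in place of $\lambda^*$.

Theorem~\ref{thm:inner} reduces $\lambda^*$ to a maximization over one explicit family of vectors with a single parameter. It identifies the maximizer in several regimes, and it gives a bound that is exact at $n-2$ values of $\varepsilon$ and asymptotically exact at every $\varepsilon$. Theorem~\ref{thm:outer} shows that the spike always determines $\Lambda^*$. It also allows a lower fairness level in the $q$-model, and in that form it extends the spike bound of \cite{Har,SI} from ratio one to every larger ratio. Finally, we compute the behavior of both constants for large $n$ and apply them to the price of fairness.

\section{Model Development}\label{sec:model}
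Fix $n\ge2$ and $\varepsilon\in(0,1)$. Let $\Delta_n=\{\bm x\in\mathbb R^n_{\ge0}:\sum_ix_i=1\}$. Write $\bm u_j$ for the vector whose first $j$ coordinates are $1/j$ and whose other coordinates vanish, and put $\bm u=\bm u_n$. For real $p\in(1,\infty]$ define
\[
s_p\triangleq1-\frac1p,\qquad D_p\triangleq n^{s_p}-1,\qquad m_p\triangleq1+\varepsilon D_p,\qquad K_p\triangleq m_p^{1/s_p}\in(1,n).
\]
The normalized vectors that are at least $(\varepsilon,p)$-fair and exactly $(\varepsilon,p)$-fair in the sense of \cite{BDS} form the sets
\[
\Y(\varepsilon,p)\triangleq\{\bm x\in\Delta_n:m_p\|\bm x\|_p\le1\},\qquad
\Sp(\varepsilon,p)\triangleq\{\bm x\in\Delta_n:m_p\|\bm x\|_p=1\}.
\]
An extreme point of $\Y(\varepsilon,p)$ at which the norm constraint is slack would be a vertex of $\Delta_n$, and no vertex is feasible. Hence $\Y(\varepsilon,p)$ is the convex hull of $\Sp(\varepsilon,p)$.

Let $T_\lambda\bm x\triangleq\bm u+\lambda(\bm x-\bm u)$, so that $T_\lambda T_{\lambda'}=T_{\lambda\lambda'}$. Two facts are used throughout.
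\begin{itemize}
\item[(F1)] For $\bm x\in\Delta_n\setminus\{\bm u\}$, the map $r\mapsto\|T_r\bm x\|_p$ is strictly increasing on $[0,1]$. Indeed, it is convex and its only minimizer is $0$.
\item[(F2)] Replacing a group of coordinates by their average does not increase $\|\cdot\|_p$.
\end{itemize}

\begin{definition}
For $1<p<q\le\infty$, the \emph{inner factor} and the \emph{outer factor} are
\begin{align*}
\lambda^*&\triangleq\sup\{\lambda\ge1:\Delta_n\cap T_\lambda\Y(\varepsilon,q)\subseteq\Y(\varepsilon,p)\},\\
\Lambda^*&\triangleq\inf\{\Lambda\ge1:\Y(\varepsilon,p)\subseteq T_\Lambda\Y(\varepsilon,q)\}.
\end{align*}
\end{definition}
The intersection with $\Delta_n$ discards dilated vectors that have a negative coordinate.

By (F1), there is a unique $\sigma(\varepsilon,p)\in(0,1)$ for which the \emph{spike} $\bm v(\varepsilon,p)\triangleq T_{\sigma(\varepsilon,p)}\bm u_1$ lies in $\Sp(\varepsilon,p)$. For finite $p$, it is the root of
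\begin{equation}\label{eq:sigma}
\bigl(1+(n-1)\sigma\bigr)^p+(n-1)(1-\sigma)^p=(n/m_p)^p,
\end{equation}
and $\sigma(\varepsilon,\infty)=(1-\varepsilon)/m_\infty$. Averaging all coordinates but a largest one, and using (F1) and (F2), gives
\begin{equation}\label{eq:peak}
\|\bm x\|_\infty\le\|\bm v(\varepsilon,p)\|_\infty\qquad\forall\,\bm x\in\Y(\varepsilon,p).
\end{equation}

For $a\in[1/n,1]$, let $\bm\pi(a)=(a,\dots,a,b,0,\dots,0)\in\Delta_n$ be obtained by filling successive coordinates up to height $a$. It majorizes every $\bm x\in\Delta_n$ with $\|\bm x\|_\infty\le a$. Its $\ell_p$-norm is continuous and strictly increasing in $a$, and equals $j^{-s_p}$ at $a=1/j$. So exactly one of these vectors lies in $\Sp(\varepsilon,p)$. We call it the \emph{plateau} $\bm\pi$. Its height satisfies $\lfloor1/a\rfloor=\lfloor K_p\rfloor$.

The next proposition expresses both factors through a single function on $\Sp(\varepsilon,p)$.

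\begin{proposition}\label{prop:radial}
Let $1<p<\infty$. For $\bm x\in\Sp(\varepsilon,p)$ and $q\in[p,\infty]$, there is a unique $r_q(\bm x)\in(0,1]$ with $T_{r_q(\bm x)}\bm x\in\Sp(\varepsilon,q)$. It is continuous in $(\bm x,q)$ and strictly decreasing in $q$, and $r_p(\bm x)=1$. For $q>p$, the inclusions \eqref{eq:main} hold, and
\[
\frac1{\lambda^*}=\max_{\Sp(\varepsilon,p)}r_q,\qquad\frac1{\Lambda^*}=\min_{\Sp(\varepsilon,p)}r_q.
\]
\end{proposition}
\begin{proof}
The number $K_p=(1-\varepsilon+\varepsilon n^{s_p})^{1/s_p}$ is a weighted power mean of $1$ and $n$, so it increases strictly with $p$. For $q>p$, H\"older's inequality gives
\[
\|\bm x\|_q\ge\|\bm x\|_p^{s_q/s_p}=K_p^{-s_q}>K_q^{-s_q}=1/m_q>\|\bm u\|_q.
\]
Existence, uniqueness, continuity and $r_q(\bm x)<1$ now follow from (F1). The same argument, applied to $T_{r_q(\bm x)}\bm x$ and a larger exponent, gives strict monotonicity.

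For $\lambda\ge1$, a vector $\bm y\in\Delta_n$ lies in $T_\lambda\Y(\varepsilon,q)$ if and only if $m_q\|T_{1/\lambda}\bm y\|_q\le1$. For $\bm y\in\Sp(\varepsilon,p)$ this means $1/\lambda\le r_q(\bm y)$. Taking convex hulls proves the claims about $\Lambda^*$.

Suppose that $1\ge1/\lambda\ge\max r_q$, and let $\bm y\in\Delta_n\setminus\Y(\varepsilon,p)$. Then $\bm x=T_\tau\bm y\in\Sp(\varepsilon,p)$ for some $\tau\in(0,1)$. Hence $\|T_{1/\lambda}\bm y\|_q>\|T_{1/\lambda}\bm x\|_q\ge1/m_q$, and $\bm y\notin T_\lambda\Y(\varepsilon,q)$. Suppose instead that $1/\lambda<r_q(\bm x)$ for some $\bm x\in\Sp(\varepsilon,p)$. Move a little mass from the second largest coordinate of $\bm x$, which is positive, to the largest. The result lies in $\Delta_n\cap T_\lambda\Y(\varepsilon,q)$ but not in $\Y(\varepsilon,p)$. This proves the claims about $\lambda^*$.
\end{proof}

\section{Theoretical Properties}\label{sec:theory}
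It remains to locate the extremes of $r_q$ on the non-convex set $\Sp(\varepsilon,p)$. Section~\ref{subsec:rate} estimates how fast $r_q$ decreases with $q$. Section~\ref{subsec:inner} finds the maximum, and Section~\ref{subsec:outer} finds the minimum. Section~\ref{subsec:large} treats large $n$.

\subsection{Rate of Contraction}\label{subsec:rate}
For $1<p<\infty$ and $\bm x\in\Sp(\varepsilon,p)$, let $w_i=x_i^p/\sum_jx_j^p$. With the convention $0\ln0=0$, define
\[
H_p(\bm x)\triangleq-\sum_iw_i\ln w_i,\qquad
Q_p(\bm x)\triangleq1-\frac{\sum_ix_i^{p-1}}{n\sum_ix_i^p},\qquad
C_p\triangleq\frac{\varepsilon n^{s_p}}{m_p}\ln n.
\]
We have $C_p<\ln n$. Also $Q_p(\bm x)>0$, because $Q_p(\bm x)\sum_ix_i^p=\sum_i(x_i^{p-1}-n^{1-p})(x_i-1/n)$. The \emph{rate of contraction} at $\bm x$ is
\[
\kappa_p(\bm x)\triangleq\frac{C_p-H_p(\bm x)}{Q_p(\bm x)}.
\]

\begin{proposition}\label{prop:flow}
For $\bm x\in\Sp(\varepsilon,p)$ and $p<z<\infty$,
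\begin{equation}\label{eq:flow}
\frac{d}{dz}\ln r_z(\bm x)=-\frac{\kappa_z(T_{r_z(\bm x)}\bm x)}{z^2}.
\end{equation}
In particular, $\kappa_z(\bm v(\varepsilon,z))\ge0$ for every $z\in(1,\infty)$.
\end{proposition}
\begin{proof}
For $0<r<1$, the vector $\bm y=T_r\bm x$ is positive, so $\Psi(z,r)=\ln\|\bm y\|_z+\ln m_z$ is smooth. Differentiation gives $\partial_z\ln\|\bm y\|_z=-H_z(\bm y)/z^2$, an identity also used in \cite{BDS}. Moreover, $\partial_z\ln m_z=C_z/z^2$ and
\[
r\,\partial_r\Psi=\frac{\sum_iy_i^{z-1}(y_i-1/n)}{\sum_iy_i^z}=Q_z(\bm y)>0.
\]
The implicit function theorem, applied to $\Psi=0$, gives \eqref{eq:flow}. For the last claim, take $\bm x=\bm v(\varepsilon,p)$ with $1<p<z$, and recall that $r_z$ decreases.
\end{proof}

The following two estimates are the core of the argument.

\begin{proposition}\label{prop:rate}
Let $1<p<\infty$ and $\bm x\in\Sp(\varepsilon,p)$.
\begin{itemize}
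\item[(a)] $\kappa_p(\bm x)\le\kappa_p(\bm v(\varepsilon,p))$.
\item[(b)] If $p\ge2$, then $\kappa_p(\bm x)\le pn\|\bm x\|_\infty$.
\end{itemize}
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:rate}.
\end{proof}

\subsection{Strict Inclusion with the Best Factor}\label{subsec:inner}
Let $\mathcal L_p$ be the linear span of the functions $1$, $t$ and $t^p$. For $\ell\in\mathcal L_p$, the sum $\sum_i\ell(x_i)$ is constant on $\Sp(\varepsilon,p)$. One more proposition is needed before the theorem.

\begin{proposition}\label{prop:min}
Let $1<p<q<\infty$.
\begin{itemize}
\item[(a)] Let $0<\mu<1$ and $\psi_\mu(t)=(1-\mu+\mu t)^q$. Assume that $p\le2$ or $\mu\ge p/q$. For every $c\in[0,1)$, there is $\ell\in\mathcal L_p$ such that $\psi_\mu\ge\ell$ on $[c,\infty)$, with equality at $c$ and at $1$.
\item[(b)] Let $0<\rho<1$, and let $\bm x$ minimize $\|T_\rho\bm x\|_q$ over $\Sp(\varepsilon,p)$. Then the coordinates of $\bm x$ take at most three values, and if they take three, the middle value occurs once. If $p\le2$, then $\bm x$ is a permutation of $\bm\pi$.
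\end{itemize}
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:min}.
\end{proof}

Put $k\triangleq\lfloor K_p\rfloor\in\{1,\dots,n-1\}$ and
\[
\mathcal A\triangleq\bigl\{(\underbrace{a,\dots,a}_{k},b,\underbrace{c,\dots,c}_{n-k-1})\in\Sp(\varepsilon,p):a\ge b\ge c\ge0\bigr\}.
\]
Moving mass from $b$ to the first $k$ coordinates strictly increases the $\ell_p$-norm. Hence $\mathcal A$ contains at most one vector for each value of $c$. It contains $\bm\pi$, and $\mathcal A=\{\bm\pi\}$ if $k=n-1$.

For $\alpha\in(0,1)$ and $\rho\in[0,1]$, define also
\[
M_q(\alpha,\rho)\triangleq\Bigl(\alpha\bigl(1-\rho+\rho/\alpha\bigr)^q+(1-\alpha)(1-\rho)^q\Bigr)^{1/q},\qquad M_\infty(\alpha,\rho)\triangleq1-\rho+\rho/\alpha.
\]
As in (F1), this function increases strictly in $\rho$, from $1$ to $\alpha^{-s_q}$. Since $K_p<K_q<n$, there is a unique $\rho_0\in(0,1)$ with
\begin{equation}\label{eq:rho0}
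M_q(K_p/n,\rho_0)=(n/K_q)^{s_q}=n^{s_q}/m_q.
\end{equation}

\begin{theorem}\label{thm:inner}
Let $n\ge2$, $\varepsilon\in(0,1)$ and $1<p<q\le\infty$.
\begin{itemize}
\item[(i)] The inner factor is $\lambda^*=1/\max_{\bm x\in\mathcal A}r_q(\bm x)$.
\item[(ii)] If $p\le2$, or $q=\infty$, or $K_p\ge n-1$, or $K_p$ is an integer, then $\lambda^*=1/r_q(\bm\pi)$.
\item[(iii)] In all cases $\lambda^*\ge1/\rho_0>1$. Moreover, $\lambda^*=1/\rho_0$ when $K_p$ is an integer, that is, when $\varepsilon=(j^{s_p}-1)/D_p$ for some $j\in\{2,\dots,n-1\}$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: part (iii).} Let $\bm x\in\Sp(\varepsilon,p)$, $\alpha=K_p/n$ and $t_i=K_px_i$. Since $\|\bm x\|_p^p=K_p^{1-p}$,
\begin{equation}\label{eq:moments}
\frac1n\sum_it_i=\frac1n\sum_it_i^p=\alpha.
\end{equation}
We show that $n^{s_q}\|T_{\rho_0}\bm x\|_q\ge M_q(\alpha,\rho_0)$, which by \eqref{eq:rho0} means $r_q(\bm x)\le\rho_0$. Put $L=1-\rho_0+\rho_0/\alpha$ and $\mu=\rho_0/(\alpha L)\in(0,1)$. Then
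\begin{equation}\label{eq:scale}
n(T_{\rho_0}\bm x)_i=L(1-\mu+\mu t_i).
\end{equation}
By \eqref{eq:moments}, $\max_it_i\ge1$. This settles the case $q=\infty$.

Let $q<\infty$. The number $M_q(\alpha,\rho_0)$ is the $L^q$-norm of a random variable with mean one and values in $[0,L]$, so it is at most $L^{s_q}$. Also, $n^{s_p}/m_p=(\varepsilon+(1-\varepsilon)n^{-s_p})^{-1}$ increases with $p$. Hence $L^{s_q}\ge n^{s_p}/m_p=\alpha^{-s_p}$. Averaging \eqref{eq:scale} and using concavity, we get
\[
1-\mu(1-\alpha)=\frac1L\le\alpha^{s_p/s_q}\le1-\frac{s_p}{s_q}(1-\alpha).
\]
Thus $\mu\ge s_p/s_q$. If $p>2$, this gives $\mu\ge p/q$, because $s_z/z=(z-1)/z^2$ decreases for $z\ge2$. So Proposition~\ref{prop:min}(a) applies with $c=0$ for every $p$. Together with \eqref{eq:moments}, it yields
\[
\frac1n\sum_i\psi_\mu(t_i)\ge\frac1n\sum_i\ell(t_i)=\alpha\ell(1)+(1-\alpha)\ell(0)=\alpha\psi_\mu(1)+(1-\alpha)\psi_\mu(0).
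\]
Multiplying by $L^q$ proves the claim. If $K_p$ is an integer, then $\bm\pi=\bm u_k$ has all $t_i\in\{0,1\}$, and $r_q(\bm\pi)=\rho_0$. This proves (iii) and the last case of (ii).

\emph{Step 2: the cases $q=\infty$ and $p\le2$.} We have $r_\infty(\bm x)=(n/m_\infty-1)/(n\|\bm x\|_\infty-1)$. By majorization, $\|\bm\pi(\|\bm x\|_\infty)\|_p\ge\|\bm x\|_p=\|\bm\pi\|_p$. Hence $\|\bm x\|_\infty\ge\|\bm\pi\|_\infty$, and $\bm\pi$ maximizes $r_\infty$.

Now let $q<\infty$, let $\bm x$ maximize $r_q$, and put $\rho=r_q(\bm x)$. Every $\bm x'\in\Sp(\varepsilon,p)$ satisfies $\|T_\rho\bm x'\|_q\ge1/m_q=\|T_\rho\bm x\|_q$. So Proposition~\ref{prop:min}(b) applies to $\bm x$. For $p\le2$, it shows that $\bm\pi$ is a maximizer.

\emph{Step 3: the case $2<p<q<\infty$.} Keep $\bm x$ and $\rho$ from Step 2, and sort $\bm x$ in decreasing order. By Proposition~\ref{prop:min}(b), $\bm x=(a,\dots,a,b,c,\dots,c)$ with $a>b\ge c$, where $a$ occurs $j\le n-1$ times and the last block may be empty. From $K_p^{1-p}=\|\bm x\|_p^p\le a^{p-1}\le j^{1-p}$ we get $j\le k$. If $j=k$, then $\bm x\in\mathcal A$.

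Suppose that $j<k$. Since $\|\bm u_k\|_p\ge1/m_p$, there is $\tau\in(0,1]$ with $\bm y=T_\tau\bm u_k\in\Sp(\varepsilon,p)$. This vector lies in $\mathcal A$, and we show that it also maximizes $r_q$. Denote its two values by $a'>c'$, so that $\tau=1-nc'$. The last $n-k$ coordinates of $\bm x$ equal $c$, so averaging the first $k$ produces $T_{1-nc}\bm u_k$. By (F1) and (F2), $1-nc\le\tau$. Thus $x_i\ge c'$ for all $i$.

Write $F=na'$ and $r_z=r_z(\bm y)$, and put
\[
F_z=1-r_z+r_zF=n\|T_{r_z}\bm y\|_\infty,\qquad\mu_z=\frac{r_zF}{F_z}.
\]
By \eqref{eq:flow} and Proposition~\ref{prop:rate}(b),
\[
\frac{d}{dz}\ln\mu_z=\frac1{F_z}\frac{d}{dz}\ln r_z=-\frac{\kappa_z(T_{r_z}\bm y)}{z^2F_z}\ge-\frac1z.
\]
Since $\mu_p=1$, integration gives $\mu_q\ge p/q$. As $\rho\ge r_q(\bm y)$, the number $\mu=\rho F/(1-\rho+\rho F)$ satisfies $p/q\le\mu<1$. Proposition~\ref{prop:min}(a), with left endpoint $c'/a'$, now gives
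\[
\sum_i\psi_\mu(x_i/a')\ge\sum_i\ell(x_i/a')=\sum_i\ell(y_i/a')=\sum_i\psi_\mu(y_i/a').
\]
We have $n(T_\rho\bm x)_i=(1-\rho+\rho F)(1-\mu+\mu x_i/a')$, and likewise for $\bm y$. Hence $\|T_\rho\bm y\|_q\le\|T_\rho\bm x\|_q=1/m_q$, that is, $r_q(\bm y)\ge\rho$. This completes (i). The case $K_p\ge n-1$ of (ii) follows because then $\mathcal A=\{\bm\pi\}$.
\end{proof}

By Theorem~\ref{thm:inner}, all deviations from equality in an allocation of the $q$-model can be multiplied by $\lambda^*$ without violating the $p$-model, as long as the shares stay non-negative.

\begin{remark}[The plateau does not always suffice]\label{rem:plateau}
Let $2<p<q<\infty$ and $2\le k\le n-2$, and let $\varepsilon$ decrease so that $K_p\downarrow k$. Then $\bm\pi=(a,\dots,a,b,0,\dots,0)$ has a zero coordinate, $b\downarrow0$, and $\rho=r_q(\bm\pi)$ tends to a limit in $(0,1)$. If $\bm\pi$ maximized $r_q$, the function $h$ in \eqref{eq:kkt} below would satisfy $h'(a)=h'(b)=0\le h'(0)$. The two equalities keep the multiplier of $t^p$ bounded. Since $p>2$, it follows that $h''>0$ on $[0,b]$ for small $b$, which forces $h'(0)<0$. So $\bm\pi$ is not a maximizer when $K_p$ is slightly above $k$.
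\end{remark}

\subsection{Reverse Inclusion with the Best Factor}\label{subsec:outer}
We will use the following known bound \cite[Theorem~4]{Har}, \cite[Lemma~2]{SI}: for $1<z<q\le\infty$,
\begin{equation}\label{eq:known}
\|\bm x\|_q\le\|\bm v(\varepsilon,z)\|_q\qquad\forall\,\bm x\in\Sp(\varepsilon,z).
\end{equation}
It is needed only for the case $\delta<\varepsilon$ of the next theorem.

\begin{theorem}\label{thm:outer}
Let $n\ge2$, $\varepsilon\in(0,1)$ and $1<p<q\le\infty$. The outer factor is
\[
\Lambda^*=\frac{\sigma(\varepsilon,p)}{\sigma(\varepsilon,q)}.
\]
More generally, for all $0<\delta\le\varepsilon$ and $\Lambda\ge1$,
\begin{equation}\label{eq:criterion}
\Y(\varepsilon,p)\subseteq T_\Lambda\Y(\delta,q)\iff\sigma(\varepsilon,p)\le\Lambda\,\sigma(\delta,q).
\end{equation}
\end{theorem}
\begin{proof}
Let $\bm v=\bm v(\varepsilon,p)$ and $\bm x\in\Sp(\varepsilon,p)$. For $z\ge p$, we have $r_z(\bm v)=\sigma(\varepsilon,z)/\sigma(\varepsilon,p)$ and $T_{r_z(\bm v)}\bm v=\bm v(\varepsilon,z)$. By \eqref{eq:flow} and Proposition~\ref{prop:rate}(a),
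\[
\frac d{dz}\ln\frac{r_z(\bm x)}{r_z(\bm v)}=\frac{\kappa_z(\bm v(\varepsilon,z))-\kappa_z(T_{r_z(\bm x)}\bm x)}{z^2}\ge0\qquad(p<z<\infty).
\]
The ratio $r_z(\bm x)/r_z(\bm v)$ is continuous on $[p,\infty]$ and equals one at $p$. Hence $r_q(\bm x)\ge r_q(\bm v)$, and Proposition~\ref{prop:radial} gives the formula for $\Lambda^*$.

The forward implication in \eqref{eq:criterion} follows by testing $\bm v$. For the converse, put $\sigma'=\sigma(\varepsilon,p)/\Lambda$ and assume $\sigma'\le\sigma(\delta,q)$. If $\sigma'\le\sigma(\varepsilon,q)$, then $\Lambda\ge\Lambda^*$, and $T_{1/\Lambda}\Y(\varepsilon,p)\subseteq\Y(\varepsilon,q)\subseteq\Y(\delta,q)$. Otherwise, by continuity, $\sigma'=\sigma(\varepsilon,z)$ for some $z\in[p,q)$. The first part gives $T_{1/\Lambda}\Y(\varepsilon,p)\subseteq\Y(\varepsilon,z)$, and this is trivial if $z=p$. Finally, $\bm v(\varepsilon,z)\in\Y(\delta,q)$, so \eqref{eq:known} and convexity give $\Y(\varepsilon,z)\subseteq\Y(\delta,q)$.
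\end{proof}

Theorem~\ref{thm:outer} says that the nesting of \cite{BDS} is reversed by a rescaling: the sets $T_{1/\sigma(\varepsilon,p)}\Y(\varepsilon,p)$, dilated until they reach the vertices of $\Delta_n$, increase with $p$.

\begin{remark}[The hypothesis $\delta\le\varepsilon$ cannot be omitted]\label{rem:spike}
Take $n=p=3$ and $3<q<\infty$, and choose $\varepsilon$ so that $\bm u_2\in\Sp(\varepsilon,3)$. Equation \eqref{eq:sigma} becomes $6\sigma^2+2\sigma^3=5/4$. The squared coefficient of variation $\mathrm{CV}(\bm y)^2=n\|\bm y\|_2^2-1$ therefore equals $2\sigma^2<5/12$ at the spike $\bm v$, while it equals $1/2$ at $\bm u_2$. Since
\[
n^{q-1}\|T_\rho\bm y\|_q^q=1+\tfrac12q(q-1)\rho^2\,\mathrm{CV}(\bm y)^2+O(\rho^3),
\]
we have $\|T_\rho\bm u_2\|_q>\|T_\rho\bm v\|_q$ for small $\rho>0$. So \eqref{eq:criterion} fails for $\Lambda=1/\rho$ and the level $\delta$ at which $T_\rho\bm v\in\Sp(\delta,q)$.
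\end{remark}

\subsection{Behavior for Many Agents}\label{subsec:large}
\begin{corollary}\label{cor:large}
Fix $\varepsilon\in(0,1)$ and $1<p<q\le\infty$. Let $\bar\rho\in(0,1)$ solve $M_q(\varepsilon^{1/s_p},\bar\rho)=1/\varepsilon$. Put $g_z=(1-\varepsilon^z)^{1/z}$ for finite $z$, and $g_\infty=1-\varepsilon$. As $n\to\infty$,
\[
\lambda^*\to1/\bar\rho>1,\qquad\rho_0\to\bar\rho,\qquad\Lambda^*\sim\frac{g_p}{g_q}\,n^{1/p-1/q}.
\]
In particular, $\inf_{n\ge2}\lambda^*>1$.
\end{corollary}
\begin{proof}
We have $K_p/n\to\bar\alpha=\varepsilon^{1/s_p}$ and $n^{s_q}/m_q\to1/\varepsilon\in(1,\bar\alpha^{-s_q})$. So $\bar\rho$ is well defined, and $\rho_0\to\bar\rho$. The plateau has $k/n\to\bar\alpha$ and height $a$ with $na\to1/\bar\alpha$. Hence $n^{s_q}\|T_\rho\bm\pi\|_q\to M_q(\bar\alpha,\rho)$ for each $\rho$, which gives $r_q(\bm\pi)\to\bar\rho$. The limit of $\lambda^*$ follows from $r_q(\bm\pi)\le1/\lambda^*\le\rho_0$.

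For finite $z$, divide \eqref{eq:sigma}, with exponent $z$, by $n$. The right side tends to $\varepsilon^{-z}$. Therefore $\sigma\to0$, and $(1+(n-1)\sigma)^z/n\to\varepsilon^{-z}-1$. Thus $\sigma(\varepsilon,z)\sim(g_z/\varepsilon)n^{-s_z}$. The explicit formula for $\sigma(\varepsilon,\infty)$ gives the same relation for $z=\infty$. Now apply Theorem~\ref{thm:outer}.
\end{proof}

\section{Allocation of a Divisible Load}\label{sec:application}
Suppose that one unit of load is divided among $n$ agents. Let $\mathcal F\subseteq\Delta_n$ be a compact convex set of admissible allocations that contains $\bm u$, and let $f$ be a continuous convex cost on $\mathcal F$. The saving of the $(\varepsilon,p)$-model over equal sharing is
\[
G_p\triangleq f(\bm u)-\min\{f(\bm x):\bm x\in\mathcal F\cap\Y(\varepsilon,p)\}.
\]
The price of fairness \cite{BFT}, measured in units of cost, is $f(\bm u)-\min_{\mathcal F}f-G_p$. Convexity and the fixed total load are used below, so this section does not cover the integer assignment problem of \cite{BDS}.

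\subsection{Price of Fairness}
\begin{corollary}\label{cor:price}
Let $1<p<q\le\infty$. Then $G_q\le G_p\le\Lambda^*G_q$. If $\mathcal F=\Delta_n$, $f$ is affine and $K_p>n-1$, then also $G_p\ge\lambda^*G_q$. Neither $\Lambda^*$ nor $\lambda^*$ can be improved.
\end{corollary}
\begin{proof}
Nesting gives $G_q\le G_p$. If $\bm x$ is optimal for the $p$-model, then $T_{1/\Lambda^*}\bm x$ is feasible for the $q$-model. By convexity it saves at least $G_p/\Lambda^*$. For $\mathcal F=\Delta_n$ and $f(\bm x)=2-x_1$, \eqref{eq:peak} gives $G_z=(1-1/n)\sigma(\varepsilon,z)$, so equality holds by Theorem~\ref{thm:outer}.

If $K_p>n-1$, every vector of $\Delta_n$ with a zero coordinate has $\ell_p$-norm at least $(n-1)^{-s_p}>1/m_p$. By \eqref{eq:main}, the convex set $T_{\lambda^*}\Y(\varepsilon,q)$ then misses the relative boundary of $\Delta_n$. It contains $\bm u$, so it lies in $\Delta_n$, and hence in $\Y(\varepsilon,p)$. This gives $G_p\ge\lambda^*G_q$ for affine $f$. For $f(\bm x)=1+x_n$, averaging the first $n-1$ coordinates shows that $\bm\pi$ and $T_{r_q(\bm\pi)}\bm\pi$ are optimal for the two models. Equality then follows from Theorem~\ref{thm:inner}(ii).
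\end{proof}

\subsection{The Conic and Linear Models}
For $p=2$ and $q=\infty$, the equations for the spike and the plateau are quadratic. With $k=\lfloor m_2^2\rfloor$,
\[
\Lambda^*=\frac{m_\infty}{1-\varepsilon}\sqrt{\frac{n/m_2^2-1}{n-1}},\qquad
\lambda^*=\frac{na-1}{n/m_\infty-1},\qquad
a=\frac1{k+1}\left(1+\sqrt{\frac{(k+1)/m_2^2-1}{k}}\right).
\]
For five agents and $\varepsilon=1/2$, these formulas give $\lambda^*\approx1.675$ and $\Lambda^*\approx2.862$. The linear model then retains at least $34.9\%$ of the saving of the conic model. For large $n$, Corollary~\ref{cor:large} gives $\lambda^*\to1+1/\varepsilon$ and $\Lambda^*\sim\sqrt{n(1+\varepsilon)/(1-\varepsilon)}$.

\section{Conclusion}
The nesting of the $(\varepsilon,p)$-fairness models holds with a margin that does not vanish as the number of agents grows, and it is reversed by a dilation of order $n^{1/p-1/q}$. Both best factors have been determined for all real exponents above one. The outer factor is a ratio of roots of two scalar equations. The inner factor is attained at the plateau in the cases listed in Theorem~\ref{thm:inner}(ii). In the remaining cases it is the value of a maximization in one variable, for which we do not have a closed form.

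\appendix
\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}
Let $\mathcal V$ be the class of functions $h\in C[0,\infty)\cap C^2(0,\infty)$ for which there are $0\le\tau_1\le\tau_2\le\infty$ with
\[
h''>0\ \text{ on }(0,\tau_1)\cup(\tau_2,\infty),\qquad h''<0\ \text{ on }(\tau_1,\tau_2).
\]
Let $\mathcal V_0$ be the subclass with $\tau_1=0$. For $\ell\in\mathcal L_p$, the function $t^{2-p}\ell''(t)$ is constant. Hence, if $t^{2-p}\psi''(t)$ first decreases strictly and then increases strictly, $\psi-\ell\in\mathcal V$ for all $\ell\in\mathcal L_p$. If it increases strictly throughout, $\psi-\ell\in\mathcal V_0$.

\begin{lemma}\label{lem:sign}
Let $h\in\mathcal V$ and $h(1)=h'(1)=0$.
\begin{itemize}
\item[(a)] Let $Z>1$ and $h(Z)=0$. If $h\in\mathcal V_0$ or $h(0)\le0$, then $h\le0$ on $[0,Z]$.
\item[(b)] Let $h\in C^1[0,\infty)$, $0\le c<1$ and $h(c)=0$. If $h\in\mathcal V_0$, or if $h'(\xi)\ge0$ for some $\xi\in[0,c]$, then $h\ge0$ on $[c,\infty)$.
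\end{itemize}
\end{lemma}
\begin{proof}
There are no points $\xi_1<\xi_2<\xi_3<\xi_4$ with
\[
h'(\xi_1)\ge h'(\xi_2),\qquad h'(\xi_2)\le h'(\xi_3),\qquad h'(\xi_3)\ge h'(\xi_4).
\]
Indeed, $h''$ has at most two zeros, so it would take the signs $-,+,-$ in this order. For $h\in\mathcal V_0$, the last two inequalities alone are impossible. If the conclusion failed at a point $t>0$, the mean value theorem would supply such points, with the following locations and signs of $h'$.
\[
\begin{array}{l|l|l}
\text{failure}&\text{locations of }\xi_1,\xi_2,\xi_3,\xi_4&\text{signs of }h'\\\hline
\text{(a) }h(t)>0,\ 0<t<1&(0,t),\ (t,1),\ \{1\},\ (1,Z)&+,\ -,\ 0,\ 0\\
\text{(a) }h(t)>0,\ 1<t<Z&(0,1),\ \{1\},\ (1,t),\ (t,Z)&\ge0,\ 0,\ +,\ -\\
\text{(b) }h(t)<0,\ c<t<1&\{\xi\},\ (c,t),\ (t,1),\ \{1\}&\ge0,\ -,\ +,\ 0\\
\text{(b) }h(t)<0,\ t>1&\{\xi\},\ (c,1),\ \{1\},\ (1,t)&\ge0,\ 0,\ 0,\ -
\end{array}
\]
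The hypotheses on $h(0)$ and $h'(\xi)$ are used only for $\xi_1$, so they are not needed when $h\in\mathcal V_0$. Continuity covers $t=0$.
\end{proof}

For $t\ge0$ and $z>0$, define
\[
\eta(t)\triangleq t\ln t-t+1,\qquad P_z(t)\triangleq t^z-1-z(t-1),\qquad W(t)\triangleq(t-1)(t^{p-1}-1).
\]
These functions and their first derivatives vanish at $1$, and $W=P_p-P_{p-1}$. The functions $\eta$, $P_p$ and $W$ are positive for $t\ne1$.

\begin{lemma}\label{lem:eta}
Let $p\ge2$. Then
\[
\eta(t^p)\ge\frac{p^2}{2(p-1)}W(t)\quad(t\ge1),\qquad\eta(t^p)\le p\max\{1,t\}\,W(t)\quad(t\ge0).
\]
\end{lemma}
\begin{proof}
With $y=t^p$, we have $W(t)=y-y^{1/p}-y^{1-1/p}+1$. Its second derivative in $y$ is
\[
\frac{p-1}{p^2}\bigl(y^{-1+1/p}+y^{-1/p}\bigr)\,\eta''(y).
\]
The sum in parentheses is at most $2$ for $y\ge1$ and at least $2$ for $y\le1$. Integrating twice from $y=1$ gives the first inequality, and its reverse for $t\le1$. Since $p^2/(2(p-1))\le p$, the second inequality follows for $t\le1$. For $t\ge1$, we have $(2t-1)(1-t^{1-p})\ge t-1$, so
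\[
\frac d{dt}\bigl(ptW(t)\bigr)=pt^{p-1}\bigl[(2t-1)(1-t^{1-p})+(p-1)(t-1)\bigr]\ge p^2t^{p-1}\ln t=\frac d{dt}\eta(t^p).
\]
Integration from $1$ completes the proof.
\end{proof}

Write $N=n-1$ and $\bm v=\bm v(\varepsilon,p)=(Z,1,\dots,1)/(Z+N)$, where $Z>1$. Put
\[
S=Z^p+N,\qquad B=\frac{Z+N}{n}\,\kappa_p(\bm v),\qquad B_0=\frac{\eta(Z^p)}{W(Z)}.
\]
The next lemma bounds $B$ in terms of $p$ and $Z$ alone.

\begin{lemma}\label{lem:B}
For $1<p<\infty$, we have $0\le B\le\dfrac{p}{p-1}B_0$.
\end{lemma}
\begin{proof}
The lower bound is contained in Proposition~\ref{prop:flow}. Expanding gives $nS-(Z+N)(Z^{p-1}+N)=NW(Z)$, so $Q_p(\bm v)=NW(Z)/(nS)$. With $H=H_p(\bm v)\in[0,\ln n]$, it follows that
\[
B=\frac{Z+N}{N}\cdot\frac{S\,(C_p-H)}{W(Z)}.
\]
Let $\omega=C_p/\ln n=(1-1/m_p)/(1-n^{-s_p})$. Since $\omega<1$, we have $C_p-H\le\omega(\ln n-H)$. Since $1/m_p=\|\bm v\|_p\ge Z/(Z+N)$, we have $1-1/m_p\le N/(Z+N)$. Concavity gives $1-n^{-s_p}\ge s_p(1-1/n)$. Together these bounds yield
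\begin{equation}\label{eq:B}
B\le\frac{S\,(\ln n-H)}{s_p(1-1/n)\,W(Z)}.
\end{equation}
Put $d=Z^p-1$, so that $S=n+d$. Then
\[
S(\ln n-H)=Z^p\ln Z^p-S\ln(S/n)=\eta(1+d)-n\,\eta(1+d/n).
\]
The functions $n\,\eta(1+d/n)$ and $\eta(1+d)/n$ vanish at $d=0$ together with their first derivatives. Their second derivatives satisfy $1/(n+d)\ge1/(n(1+d))$. Hence $S(\ln n-H)\le(1-1/n)\,\eta(Z^p)$, and \eqref{eq:B} gives $B\le B_0/s_p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}(a)]
Let $t_i=(Z+N)x_i$. Then $\sum_it_i=Z+N$ and $\sum_it_i^p=S$, and $t_i\in[0,Z]$ by \eqref{eq:peak}. In these variables,
\[
H_p(\bm x)=\ln S-\frac1S\sum_it_i^p\ln t_i^p,\qquad Q_p(\bm x)=1-\frac{Z+N}{nS}\sum_it_i^{p-1}.
\]
Define
\[
\psi(t)=\eta(t^p)+BP_{p-1}(t),\qquad\gamma=\frac{\psi(Z)}{P_p(Z)},\qquad h=\psi-\gamma P_p.
\]
Then $h(1)=h'(1)=h(Z)=0$, and $h(t)$ differs from $t^p\ln t^p+Bt^{p-1}$ by an element of $\mathcal L_p$. It follows that
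\[
S\bigl(C_p-H_p(\bm x)-\kappa_p(\bm v)Q_p(\bm x)\bigr)=\sum_ih(t_i),
\]
because the two sides differ by a constant on $\Sp(\varepsilon,p)$ and both vanish at $\bm x=\bm v$. So it suffices to prove that $h\le0$ on $[0,Z]$.

We compute
\[
t^{2-p}\psi''(t)=p^2(p-1)\ln t+p^2+\frac{B(p-1)(p-2)}{t}.
\]
Since $B\ge0$, we have $h\in\mathcal V$, and $h\in\mathcal V_0$ if $p\le2$. By Lemma~\ref{lem:sign}(a), it remains to show that $h(0)\le0$ when $p>2$.

Let $\theta=P_{p-1}(Z)/P_p(Z)$. Integrating $P_{p-1}''(t)=\frac{p-2}{pt}P_p''(t)$ twice over $[1,Z]$ gives
\[
\frac{p-2}{pZ}\le\theta\le\frac{p-2}{p}.
\]
In particular, $p-2-(p-1)\theta>0$. From $W=P_p-P_{p-1}$ we get $\gamma=(1-\theta)B_0+\theta B$. Using Lemma~\ref{lem:B} in the last step, we obtain
\begin{align*}
h(0)&=1+(p-2)B-(p-1)\gamma\\
&=1-B_0+(B-B_0)\bigl(p-2-(p-1)\theta\bigr)\\
&\le1-B_0\Bigl(\frac1{p-1}+\theta\Bigr).
\end{align*}
If $Z\ge3$, then $W(Z)\le Z^p$ gives $B_0\ge p\ln Z-1\ge p-1$, so $h(0)\le0$. If $Z<3$, Lemma~\ref{lem:eta} gives
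\[
B_0\Bigl(\frac1{p-1}+\theta\Bigr)\ge\frac{p^2}{2(p-1)}\Bigl(\frac1{p-1}+\frac{p-2}{3p}\Bigr)=1+\frac{(p-2)^3+2p+2}{6(p-1)^2}>1,
\]
and again $h(0)\le0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}(b)]
Let $y_i=nx_i$ and $A=\frac1n\sum_iy_i^p$. The $y_i$ have mean one, so $\max_iy_i\ge1$. Direct computation gives
\[
A\,Q_p(\bm x)=\frac1n\sum_iW(y_i),\qquad A\bigl(\ln n-H_p(\bm x)\bigr)=\frac1n\sum_i\eta(y_i^p)-\eta(A).
\]
Since $C_p<\ln n$ and $\eta(A)\ge0$, Lemma~\ref{lem:eta} yields
\[
\kappa_p(\bm x)\le\frac{\sum_i\eta(y_i^p)}{\sum_iW(y_i)}\le p\max_iy_i=pn\|\bm x\|_\infty.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:min}}\label{app:min}
Let $\psi(t)=(A+A't)^q$ with $A,A'>0$. The derivative of $t^{2-p}\psi''(t)$ has the sign of $(q-p)A't-(p-2)A$. Hence, for every $\ell\in\mathcal L_p$, the function $\psi-\ell$ belongs to $\mathcal V\cap C^1[0,\infty)$, and it belongs to $\mathcal V_0$ if $p\le2$.

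\begin{proof}[Proof of part (a)]
Let $h_0(t)=\psi_\mu(t)-\psi_\mu(0)-\beta t-\gamma t^p$, where $\beta$ and $\gamma$ are determined by $h_0(1)=h_0'(1)=0$. Solving these two equations gives
\[
\beta=\frac{p\,(1-\psi_\mu(0))-q\mu}{p-1}.
\]
If $\mu\ge p/q$, then $\beta\le0$, and so $h_0'(0)\ge0$. If $p\le2$, then $h_0\in\mathcal V_0$. In both cases Lemma~\ref{lem:sign}(b) gives $h_0\ge0$ on $[0,\infty)$. This is the claim for $c=0$.

For $0<c<1$, put $h=h_0-\bigl(h_0(c)/P_p(c)\bigr)P_p$. Then $h(c)=h(1)=h'(1)=0$ and $h(0)\le0$. Thus $h'(\xi)\ge0$ for some $\xi\in(0,c)$, and Lemma~\ref{lem:sign}(b) gives $h\ge0$ on $[c,\infty)$. Take $\ell=\psi_\mu-h$.
\end{proof}

\begin{proof}[Proof of part (b)]
If all positive coordinates of $\bm x$ are equal, then $\bm x$ is a permutation of $\bm\pi$, and there is nothing to prove. Otherwise, the gradients of $\sum_ix_i$, of $\sum_ix_i^p$ and of the active sign constraints are linearly independent. The Karush--Kuhn--Tucker conditions provide $\beta$ and $\gamma$ such that
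\begin{equation}\label{eq:kkt}
h(t)=\Bigl(\frac{1-\rho}n+\rho t\Bigr)^q-\beta t-\gamma t^p
\end{equation}
satisfies $h'(x_i)\ge0$ for all $i$, with equality when $x_i>0$. If $x_i=x_j>0$ with $i\ne j$, a transfer between these two coordinates is tangent to both equality constraints. The second-order necessary condition, on the face of $\Delta_n$ whose relative interior contains $\bm x$, then gives $h''(x_i)\ge0$.

Take $\tau_1$ and $\tau_2$ from the definition of $\mathcal V$. The function $h'$ increases strictly on $[0,\tau_1]$ and on $[\tau_2,\infty)$. Two coordinates $x_i<x_j$ satisfy $h'(x_i)\ge0=h'(x_j)$, so each of these intervals contains at most one coordinate value. On $(\tau_1,\tau_2)$ we have $h''<0$. This interval therefore contains at most one coordinate value, and that value occurs once. The first assertion follows. If $p\le2$, then $\tau_1=0$, so the positive coordinates are all equal except for at most one smaller coordinate. Thus $\bm x$ is a permutation of $\bm\pi$.
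\end{proof}

\end{document}
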